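\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,microtype,cite}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\sM}[1]{sM_{\langle #1\rangle}}
\newcommand{\bR}{\underline{R}_s}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\GL}{GL}

\title{An optimal border rank 17 Waring decomposition of $sM_{\langle 3\rangle}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
  Conner wrote the symmetrized matrix multiplication tensor $\sM3$ as a sum of
  18 cubes. I express it explicitly as a limit of sums of 17 cubes and prove
  that 16 do not suffice, so its border Waring rank over $\CC$ is exactly 17.
  The same holds for the $3\times3$ determinant plus the cube of any linear
  form. I also bound the border Waring rank of $\sM n$ for every $n$; for $n=4$
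  the bound is 38.
\end{abstract}

The exponent $\omega$ of matrix multiplication measures the growth of the rank
of the matrix multiplication tensor, and by a theorem of Bini it equally
measures the growth of the border rank \cite{bini}. Upper bounds run from
Strassen's $2.81$ \cite{str69} to the $9/4$ of a recent preprint \cite{oai}.
Chiantini, Hauenstein, Ikenmeyer, Landsberg and Ottaviani showed that one may
work instead with the cubic form $\sM n(A)=\tr(A^3)$ on complex $n\times n$
matrices \cite{poly17}. Either of two quantities then determines $\omega$. One
is the \emph{Waring rank} $R_s$, the least number of cubes of linear forms
adding up to the cubic. The other is the \emph{border Waring rank} $\bR$, the
least $r$ for which the cubic is a limit of sums of $r$ cubes.

Small cases have proved difficult. It is classical that $\bR(\sM2)=5$. For $n=3$,
the bound $\bR(\sM3)\ge14$ and a numerical decomposition with 18 terms were found
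in \cite{poly17}, and Conner gave an exact decomposition with 18 terms
\cite{conner}. For the closely related $3\times3$ determinant, the border Waring
rank is 17: the upper bound is due to Conner, Gesmundo, Landsberg and Ventura
\cite{cglv}, and the lower bound to Conner, Harper and Landsberg \cite{chl}.
Through the identity \eqref{pencil} below, these results give
$16\le\bR(\sM3)\le18$. I improve both bounds and so determine the value. All the
calculations can be checked by hand.

Regard a matrix $m$ as the linear form $A\mapsto\sum m_{ij}A_{ij}$. Let
$\Delta\cong\ZZ_2^2$ be the group of conjugations by $3\times3$ diagonal matrices
with entries $\pm1$. For a linear form $m$, write $[m]$ for the average of the
cubes of the forms in its $\Delta$-orbit. Write $m(\epsilon)$ for the matrix with
entries $\epsilon^{i-j}m_{ij}$. With $\theta=\sqrt{-3}$, let $m_1,\ldots,m_6$ be
\begin{gather*}
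\begin{pmatrix} -3&3&3\\ -4&4&-3\\ 0&0&1\end{pmatrix}\quad
\begin{pmatrix} 3&-3&3\\ 0&0&-3\\ 8&0&3\end{pmatrix}\quad
\begin{pmatrix} 0&0&3\\ 4&-4&-3\\ 0&6&-4\end{pmatrix}\\[1ex]
\begin{pmatrix} 3&-3\theta&0\\ 14\theta&12&0\\ 0&0&3\end{pmatrix}\quad
\begin{pmatrix} -3&3\theta&0\\ 2\theta&4&0\\ 0&0&13\end{pmatrix}\quad
\begin{pmatrix} 12&0&0\\ 0&-4&0\\ 0&0&-4\end{pmatrix}.
\end{gather*}
Their orbits have $4+4+4+2+2+1=17$ elements in all.

\begin{theorem}\label{upper}
  As $\epsilon\to0$,
  \[
    \frac1{144}\sum_{i=1}^3[m_i(\epsilon)]+\frac1{1728}\sum_{i=4}^6[m_i(\epsilon)]
    =\sM3+O(\epsilon^2).
  \]
  In particular, $\sM3$ is a limit of sums of 17 cubes.
\end{theorem}

This decomposition belongs to a family. Write
\[
  X=(x_{ij})=\begin{pmatrix} d_1&a&z\\ a'&d_2&b\\ z'&b'&d_3\end{pmatrix},
  \qquad t=\tr X,\qquad F_c=\det X+c\,t^3,
\]
and let $W$ be the space of linear forms in the $x_{ij}$. Consider the invertible
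change of variables $X=A-\tr(A)I$. If $s_1,s_2,s_3$ are the elementary symmetric
functions of the eigenvalues of $A$, then $\det X=s_3-s_1s_2$ and $t=-2s_1$. Hence
\begin{equation}\label{pencil}
  \tr(A^3)=s_1^3-3s_1s_2+3s_3=3F_{-1/24}(X).
\end{equation}

\begin{theorem}\label{exact}
  For every $\ell\in W$ we have $\bR(\det X+\ell^3)=17$. In particular,
  $\bR(\sM3)=17$.
\end{theorem}

The lower bound uses the border apolarity method of Buczy\'nska and Buczy\'nski
\cite{bb21}, as does \cite{chl}. The new difficulty is that $\sM3$ has a much
smaller symmetry group than the determinant. We use the larger group to force an
extremal situation, and then the smaller group to exclude it. The determinant
minus a cube was studied earlier by Boij and Teitler, using syzygies \cite{bt}.

For larger matrices, Conner found a decomposition showing $R_s(\sM4)\le40$, as
reported in \cite{lan18}, and in general $R_s(\sM n)\le8\binom n3+4\binom n2+n$
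\cite[Proposition 2.2]{poly17}. Pan's idea of trilinear aggregation \cite{pan}
gives smaller numbers once limits are allowed.

\begin{theorem}\label{general}
  For every $n\ge2$,
  \[
    \bR(\sM n)\le2\binom n3+5\binom n2+n-\Big\lfloor\frac{n^2}4\Big\rfloor.
  \]
  For $n=4,5,6$ the right side is $38,69,112$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{upper}]
  We decompose $F_c$ up to terms which a one-parameter subgroup of its
  stabilizer sends to zero, a device also used for the determinant in
  \cite{cglv}. Fix $f\ne0,4$, put $k=f-4$, and define
  \begin{align*}
    L_1&=(d_2+fd_1)+(a+fa')+z-b,\\
    L_2&=-d_2-a+(z-2fz')-b,\\
    L_3&=-fd_1-fa'+z-(b-2b'),\\
    L_4&=w+\theta\big(a+(2f-2)a'\big),\\
    L_5&=(w+kd_1)+\theta\big(a+(f+2)a'\big),\\
    L_6&=2t+kd_1,
  \end{align*}
  where $w=2d_1-d_2+2d_3$. Split a linear form as $L=D+S_1+S_2+S_3$, with $D$ in
  the span of the $d_i$ and $S_1,S_2,S_3$ in $\langle a,a'\rangle$,
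  $\langle z,z'\rangle$, $\langle b,b'\rangle$. The group $\Delta$ multiplies the
  $S_i$ by the four triples of signs with product 1, so
  \[
    [L]=D^3+3D(S_1^2+S_2^2+S_3^2)+6S_1S_2S_3.
  \]
  Let $J$ be the span of the monomials $d_ia'^2$, $d_ib'^2$, $d_iz'^2$. Modulo $J$,
  this formula gives
  \begin{align*}
    -\frac{[L_1]+[L_2]+[L_3]}{12f}&\equiv abz'+a'b'z-d_1bb'-d_2zz'-H,\\
    \frac{[L_4]-[L_5]+[L_6]}{36k}&\equiv d_1d_2d_3-d_3aa'+\frac2{9k}t^3+H,
  \end{align*}
  where $H=\frac14d_1a^2+\frac14(d_2+fd_1)(d_1d_2+2aa')$. For the diagonal part of
  the second line, use
  \[
    w^3-(w+kd_1)^3+(2t+kd_1)^3=8t^3+3kd_1(2t-w)(2t+w+kd_1)
  \]
  with $2t-w=3d_2$ and $2t+w+kd_1=fd_1+d_2+4d_3$.

  Adding the two lines expresses $F_{2/(9k)}$ modulo $J$ as a linear combination
  of 17 cubes. The substitution $x_{ij}\mapsto\epsilon^{i-j}x_{ij}$ is a
  conjugation, so it fixes every $F_c$. It multiplies each monomial of $J$ by
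  $\epsilon^2$ or $\epsilon^4$. Therefore
  \begin{equation}\label{generic}
    \bR(F_c)\le17\qquad\text{for all }c\ne0,-\tfrac1{18}.
  \end{equation}
  Finally take $f=-4/3$, so that $c=-1/24$. Under $X=A-\tr(A)I$, the forms
  $3L_1,3L_2,3L_3,-3L_4,3L_5,-3L_6$ become $m_1,\ldots,m_6$. This change of
  variables commutes with conjugation, so \eqref{pencil} gives the stated formula.
\end{proof}

For the lower bound, given a subspace $E\subseteq S^2W$, let $E^{(1)}\subseteq
S^3W$ be the space of cubics all of whose first partial derivatives lie in $E$.
Its dimension is upper semicontinuous on the Grassmannian. Let $M$ be the
9-dimensional span of the $2\times2$ minors of $X$. The substitution
$x_{ij}=p_iq_j$ identifies $Q=S^2W/M$ with the forms of bidegree $(2,2)$ in
$p_1,p_2,p_3$ and $q_1,q_2,q_3$. We will twice use Borel's fixed point theorem: a
connected solvable linear algebraic group acting on a nonempty projective variety
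has a fixed point.

\begin{lemma}\label{growth}
  Let $M\subseteq E\subseteq S^2W$. If $\dim E=16$, then $\dim E^{(1)}\le14$. If
  $\dim E=17$, then $\dim E^{(1)}\le17$.
\end{lemma}

\begin{proof}
  The counterexamples of either dimension form a closed set, stable under the
  group $\GL_3\times\GL_3$ acting on $p$ and $q$. So we may assume $E$ is fixed by
  a Borel subgroup. Order the words $P=\{11,12,13,22,23,33\}$ componentwise. Then
  $E/M$ is spanned by the monomials $p_ip_jq_{i'}q_{j'}$ with $(ij,i'j')$ in a
  downward closed set $\Sigma\subseteq P\times P$, of size 7 or 8.

  We first bound $\dim E^{(1)}$ in terms of $\Sigma$. The space $E^{(1)}$ is graded
  by pairs of nondecreasing words $\alpha=ijk$, $\beta=i'j'k'$, which list the row
  and column indices of a monomial. Write a cubic of degree $(\alpha,\beta)$ as
  $G=\sum c_Kx^K$, where the $K$ are exponent matrices, and put $N=\sum c_KK$ and
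  $\lambda=\sum c_K$. If $\alpha=\beta=123$, the $K$ are the six permutation
  matrices, which satisfy exactly one linear relation. In every other degree there
  are at most three $K$, and they are independent. Thus passing from $G$ to $N$
  loses one dimension in total.

  The image of $\partial G/\partial x_{rs}$ in $Q$ is $N_{rs}$ times the monomial
  indexed by $(\alpha\setminus r,\beta\setminus s)$. So if $G\in E^{(1)}$, then
  $N_{rs}=0$ unless this pair is in $\Sigma$. The row and column sums of $N$ are
  $\lambda$ times the multiplicities of the letters of $\alpha$ and $\beta$. Hence
  $N$ is determined by $\lambda$ and the entries with $r<k$ and $s<k'$. Over all
  degrees, an element $(ij,i'j')$ of $\Sigma$ permits $(j-1)(j'-1)$ such entries.
  Moreover, if $\lambda\ne0$, then row $i$ and column $i'$ of $N$ are nonzero, and
  downward closure gives
  \begin{equation}\label{pairs}
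    (jk,i'j')\in\Sigma\quad\text{and}\quad(ij,j'k')\in\Sigma.
  \end{equation}
  It follows that $\dim E^{(1)}\le1+\kappa(\Sigma)$, where
  \[
    \kappa(\Sigma)=\sum_{(ij,i'j')\in\Sigma}(j-1)(j'-1)
    +\#\{(\alpha,\beta)\text{ satisfying \eqref{pairs}}\}.
  \]
  Call $\kappa(\Sigma)-|\Sigma|$ the \emph{excess}. It suffices to show that the
  excess is at most $2|\Sigma|-8$.

  Let $R=\{\nu:(11,\nu)\in\Sigma\}$ and $C=\{\mu:(\mu,11)\in\Sigma\}$, and call an
  element of $\Sigma$ \emph{inner} if neither of its words is $11$. Since
  $|\Sigma|\ge7$, both $R$ and $C$ have at least two elements. The downward closed
  subsets of $P$ are determined by their size, apart from $3_a=\{11,12,22\}$ and
  $3_b=\{11,12,13\}$. We need three statistics of them:
  \[
  \begin{array}{l|cccccc}
    R&2&3_a&3_b&4&5&6\\\hline
    u(R)=\sum_{ij\in R}(i-1)&0&1&0&1&2&4\\
    \rho(R)=|R\cap\{12,13\}|&1&1&2&2&2&2\\
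    \sigma(R)=|R\cap\{22,23\}|&0&1&0&1&2&2
  \end{array}
  \]
  Begin with the $|R|+|C|-1$ elements of $\Sigma$ that are not inner. For this set,
  \eqref{pairs} has $|R|+u(R)$ solutions with $\alpha=111$ and $|C|+u(C)$ with
  $\beta=111$, one solution being common to both. The other solutions have
  $ij=i'j'=11$, and they number $\rho(R)\rho(C)$. So the excess of this set is
  \[
    \eta_0=u(R)+u(C)+\rho(R)\rho(C).
  \]

  As $|\Sigma|\le8$, the only possible inner elements are $(12,12)$, $(12,22)$,
  $(12,13)$, $(22,12)$ and $(13,12)$. Add those in $\Sigma$ one at a time, starting
  with $(12,12)$. By the symmetry exchanging $R$ and $C$, there are three kinds of
  step.
  \begin{itemize}
  \item $(12,12)$ contributes 1 to the sum in $\kappa$. Its possible partners in
    \eqref{pairs} are $(11,22)$, $(11,23)$, $(22,11)$ and $(23,11)$. The excess
    becomes $\eta_1=\eta_0+\sigma(R)+\sigma(C)$.
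  \item $(12,22)$ contributes 1 to the sum. Its possible partners are $(11,22)$,
    $(11,23)$ and $(22,12)$. The excess grows by 1, plus 1 if $23\in R$, plus 1 if
    $(22,12)$ has already been added.
  \item $(12,13)$ contributes 2 to the sum. Its possible partners are $(11,33)$,
    $(22,11)$ and $(23,11)$. The excess grows by $1+\sigma(C)$, plus 1 if $33\in R$.
  \end{itemize}
  In the last two cases $|R|\ge3$, $|C|\ge2$ and $|R|+|C|\le7$. Thus $33\notin R$
  and $\sigma(C)\le1$, and $23\in R$ forces $|C|=2$, which excludes $(22,12)$. So
  each inner element after the first raises the excess by at most 2.

  If there are $h$ inner elements, then $|\Sigma|=|R|+|C|-1+h$. Downward closure
  gives $|\Sigma|\ge2h+2$, and so $6\le|R|+|C|\le9$. The value 9 requires $h=0$. Up
  to symmetry, the possibilities are as follows.
  \[
  \begin{array}{c|cccc|ccc|cccc|ccc}
    R&4&3_a&3_a&3_b&5&4&4&6&5&5&4&6&6&5\\
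    C&2&3_a&3_b&3_b&2&3_a&3_b&2&3_a&3_b&4&3_a&3_b&4\\\hline
    \eta_0&3&3&3&4&4&4&5&6&5&6&6&7&8&7\\
    \eta_1&4&5&4&4&6&6&6&8&8&8&8&&&
  \end{array}
  \]
  If $h=0$, the last two groups of columns give $\eta_0\le2|\Sigma|-8$. If $h\ge1$
  and $(R,C)\ne(3_a,3_a)$, then $\eta_1=2(|R|+|C|)-8$, and the excess is at most
  $\eta_1+2(h-1)=2|\Sigma|-8$. For $(3_a,3_a)$, the value of $\eta_1$ is larger by
  one. But then $h\ge2$, and the second inner element is $(12,22)$ or $(22,12)$,
  which raises the excess by only 1. The bound holds in this case too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
  Write $\ell=\tr(ZX)$. If $Z$ is invertible, the substitution $X\mapsto Z^{-1}X$
  turns $\det X+\ell^3$ into a nonzero multiple of $F_{\det Z}$. So \eqref{generic}
  gives the upper bound for a dense set of $\ell$, and hence for all $\ell$. If $Z$
  is singular, then after row operations of determinant one, $\ell$ does not involve
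  the last row of $X$. Scaling the rows by $\epsilon,\epsilon,\epsilon^{-2}$ shows
  that $\bR(\det X+\ell^3)\ge\bR(F_0)$. It remains to prove $\bR(F_c)\ge17$ for
  every $c\in\CC$.

  Suppose $F_c$ is a limit of sums of 16 cubes. After a perturbation, the 16 linear
  forms in each sum have independent squares and independent cubes. A limit point
  $E$ of the spans of the squares satisfies
  \[
    \dim E=16,\qquad F_c\in E^{(1)},\qquad\dim E^{(1)}\ge16.
  \]
  These conditions are closed and invariant under conjugation by $\GL_3$. We may
  therefore assume $E$ is stable under the Borel subgroup $B\subset\GL_3$ whose
  raising operators, with $x_{ij}=p_iq_j$, are
  \[
    e_1=p_1\partial_{p_2}-q_2\partial_{q_1},\quad
    e_2=p_2\partial_{p_3}-q_3\partial_{q_2},\quad
    e_3=[e_1,e_2]=p_1\partial_{p_3}-q_3\partial_{q_1}.
  \]

  Put $\tilde E=E+\langle t^2\rangle$. It contains $M$, since $F_c\in E^{(1)}$. By
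  the first part of Lemma \ref{growth}, $\tilde E\ne E$, so $t^2\notin E$ and
  $\dim\tilde E=17$. Every nonzero cubic divisible by $t^2$ has $t^2$ in the span of
  its partial derivatives, so no such cubic lies in $E^{(1)}$. Now
  $t^3\in\tilde E^{(1)}$, and if $tz\in\tilde E$, then also $t^2z\in\tilde E^{(1)}$.
  The second part of the lemma therefore gives
  \begin{equation}\label{extremal}
    \dim\tilde E^{(1)}=17,\qquad tz\notin\tilde E.
  \end{equation}

  We next examine $U=\tilde E/M$. This is an 8-dimensional $B$-stable subspace of
  $Q$ which contains $t^2$ but not $tz$. Give $a,b,z$ the weights
  $(1,0),(0,1),(1,1)$, give $a',b',z'$ the opposite weights, and give the $d_i$
  weight zero. Then $U$ is the sum of its weight spaces $U_{i,j}$. In $Q$ we have
  \[
    ab=zd_2,\quad zb'=ad_3,\quad az'=b'd_1,\quad
    aa'=d_1d_2,\quad bb'=d_2d_3,\quad zz'=d_1d_3.
  \]
  The weight zero part of $Q$ consists of the quadratic forms in the $d_i$, and the
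  weight $(1,0)$ part has basis $ad_1,ad_2,ad_3$. The raising operators are
  derivations which kill $t$ and $z$ and act as follows.
  \[
  \begin{array}{c|cccccc}
    &d_1&d_2&d_3&a&b&b'\\\hline
    e_1&-a&a&0&0&z&0\\
    e_2&0&-b&b&-z&0&d_2-d_3\\
    e_3&-z&0&z&0&0&a
  \end{array}
  \]
  Reflecting $X$ in its antidiagonal preserves $F_c$ and normalizes $B$, while
  exchanging $a$ with $b$ and $d_1$ with $d_3$. We establish three facts about $U$.

  \smallskip
  (i) \emph{If $U_{1,0}$ and $U_{0,1}$ are both nonzero, then
  $U_{0,0}=\langle t^2\rangle$ and no weight of $U$ has a negative coordinate.}

  Take $0\ne v=a(l_1d_1+l_2d_2+l_3d_3)\in U_{1,0}$. The $l_i$ are not all equal,
  because $e_2(at)=-zt\notin U$. Since $e_1v=(l_2-l_1)a^2$ and $e_3v=(l_3-l_1)az$,
  one of $a^2,az$ is in $U$. Applying $e_2$ shows that $az,z^2\in U$. Also
  \[
    e_2v=-z\big(l_1d_1+(2l_2-l_3)d_2+l_3d_3\big)\ne0.
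  \]
  If $a^2\notin U$, then $l_1=l_2$, and $e_2v$ is a nonzero multiple of $z(d_2-d_3)$
  modulo $zt$. By reflection, $0\ne v'\in U_{0,1}$ gives $bz\in U$, and if
  $b^2\notin U$, then $e_1v'$ is a nonzero multiple of $z(d_2-d_1)$ modulo $zt$. So
  $U$ contains eight independent vectors: $t^2,v,v',az,bz,z^2,e_2v$, and one of
  $a^2,b^2,e_1v'$. They span $U$, which proves (i).

  \smallskip
  (ii) $U_{0,-1}=U_{-1,0}=0$.

  If $0\ne v\in U_{0,-1}$, then $v$ has weights $-2$ and $-1$ for the copies of
  $\mathfrak{sl}_2$ belonging to $e_2$ and $e_3$. Hence $e_2^2v\in U_{0,1}$ and
  $e_3v\in U_{1,0}$ are nonzero, contradicting (i). The other case follows by
  reflection.

  \smallskip
  (iii) \emph{Either $U_{0,0}=\langle t^2\rangle$, or
  $U_{0,0}=\langle t^2,y^2\rangle$, where for some $\gamma\in\CC$}
  \[
    y=d_1+\gamma t\ \text{ and }\ U_{0,1}=0,\qquad\text{or}\qquad
    y=d_3+\gamma t\ \text{ and }\ U_{1,0}=0.
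  \]

  By (i) and reflection we may suppose $U_{0,1}=0$. Then $e_2$ kills $U_{0,0}$, so
  $U_{0,0}\subseteq\langle t^2,td_1,d_1^2\rangle$. It contains $t^2$, and it does
  not contain $td_1$, since $e_3(td_1)=-tz$. This proves (iii).

  \smallskip
  Define a functional $\phi$ on $U$ by $\phi(t^2)=1$, by $\phi(y^2)=0$ if $y$
  occurs in (iii), and by $\phi=0$ on all nonzero weights. By (ii) we have
  $\phi\circ e_1=\phi\circ e_2=0$, so $\phi$ is $B$-invariant. Regard it as a
  functional on $\tilde E$, and consider the $B$-equivariant map
  \[
    \tilde E^{(1)}\to W,\qquad
    G\mapsto\sum_{i,j}\phi(\partial G/\partial x_{ij})\,x_{ij}.
  \]
  Its kernel is $(\ker\phi)^{(1)}$, and $\ker\phi$ is a 16-dimensional space
  containing $M$. By Lemma \ref{growth} and \eqref{extremal}, the image has
  dimension at least $17-14=3$. Every weight vector of $W$ outside
  $\langle t,z\rangle$ can be raised to a nonzero multiple of $a$ or $b$. So the
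  image contains $a$ or $b$, and after reflecting we may assume it contains $a$.

  Thus there is $G\in\tilde E^{(1)}$ of weight $(1,0)$ with $\phi(\partial_aG)=1$.
  Every cubic of this weight has the form
  \[
    G=a\,g+\lambda a^2a'+\mu azz'+\nu abb'+zb'\,l,
  \]
  with $g$ quadratic and $l$ linear in the $d_i$. From here on we take derivatives
  modulo $M$, so that they lie in $U$. By (ii), $\partial_zG=b'(\mu d_1+l)$
  vanishes, so $l=-\mu d_1$. Put
  \[
    h=\partial_aG=g+2\lambda d_1d_2+\mu d_1d_3+\nu d_2d_3,\qquad
    h_i=\partial h/\partial d_i.
  \]
  Since $\phi(h)=1$, we have $h=t^2+\tau y^2$ for some $\tau\in\CC$; all terms
  involving $y$ are to be omitted if $U_{0,0}=\langle t^2\rangle$. The space $U$
  also contains
  \begin{align*}
    \partial_bG&=\nu ab',&\partial_{d_1}G&=a(h_1-2\lambda d_2-2\mu d_3),\\
    \partial_{b'}G&=z(\nu d_2-\mu d_1),&\partial_{d_2}G&=a(h_2-2\lambda d_1-\nu d_3),\\
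    &&\partial_{d_3}G&=a(h_3-\mu d_1-\nu d_2).
  \end{align*}
  We reach a contradiction in each of three cases.

  Suppose $\nu\ne0$, so that $ab'\in U$. This vector has weight $-3$ for the
  $\mathfrak{sl}_2$ belonging to $e_2$, so $e_2^j(ab')\ne0$ for $0\le j\le3$. These
  four vectors, together with $e_3(ab')=a^2$, $az$, $z^2$ and $t^2$, have distinct
  weights and form a basis of $U$. Hence $h=t^2$, and $U_{1,0}$ is spanned by
  $e_2(ab')=a(d_2-2d_3)$. But $ad_1$ has coefficient 2 in
  $\partial_{d_1}G\in U_{1,0}$.

  Suppose $\nu=0$ and $U_{1,0}=0$. Then $h_1=2\lambda d_2+2\mu d_3$,
  $h_2=2\lambda d_1$ and $h_3=\mu d_1$. Also $e_1h=a(h_2-h_1)$ vanishes, which
  forces $\lambda=\mu=0$. So $h=0$, contrary to $\phi(h)=1$.

  Suppose finally that $\nu=0$ and $U_{1,0}\ne0$. By (iii), $y=d_1+\gamma t$ if it
  occurs, so $e_2$ kills $t$, $y$ and $d_1$. Then $U$ contains
  \[
    -e_2(\partial_{d_3}G)=z(2t+2\tau\gamma y-\mu d_1).
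  \]
  It also contains $\partial_{b'}G=-\mu zd_1$ and $e_3(y^2)=-2zy$. Therefore
  $tz\in U$, contrary to \eqref{extremal}.

  So $\bR(F_c)\ge17$ for every $c$. The statement about $\sM3$ follows from
  \eqref{pencil}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
  Now let $X=(x_{ij})$ be $n\times n$, with $W$ the span of its entries. We need two
  standard bounds, valid for independent $u,v\in W$ and arbitrary $\ell_i\in W$:
  \begin{equation}\label{small}
    \bR(u^2\ell_1+uv\ell_2+v^2\ell_3)\le5,\qquad\bR(u^2\ell_1+uv\ell_2)\le4.
  \end{equation}
  The first cubic is the one studied in \cite{bb15}. Choose five pairwise
  independent forms $u_s\in\langle u,v\rangle$, scaled so that $\sum u_s^3=0$. Their
  squares span $\langle u^2,uv,v^2\rangle$, so the cubic equals $3\sum u_s^2w_s$ for
  some $w_s\in W$. This is the limit of $\delta^{-1}\sum(u_s+\delta w_s)^3$ as
  $\delta\to0$. The second cubic is the limit of
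  \[
    u^2\Big(\ell_1-\frac{\ell_2}{2\delta}\Big)+(u+\delta v)^2\frac{\ell_2}{2\delta},
  \]
  and a square times a linear form has border Waring rank at most 2.

  We have
  \[
    \tr(X^3)=\sum_ix_{ii}^3+3\sum_{i<j}(x_{ii}+x_{jj})x_{ij}x_{ji}
    +3\sum x_{ij}x_{jk}x_{ki},
  \]
  where the last sum runs over the $2\binom n3$ cyclically ordered triples of
  distinct indices. Call $x_{ij}$ \emph{small} if $j\le n/2<i$. There are
  $\lfloor n^2/4\rfloor$ small variables, and each monomial $uvw$ in the last sum
  has at most one small factor. If it has none, use
  \[
    6uvw\equiv(u+v+w)^3\pmod{u^2W+v^2W+w^2W}.
  \]
  If $w$ is small, use
  \[
    6uvw+3\epsilon(u+v)w^2+\epsilon^2w^3\equiv\epsilon^{-1}(u+v+\epsilon w)^3
    \pmod{u^2W+v^2W}.
  \]
  It follows that $\tr(X^3)$ is a limit of cubics, each of which is a sum of
  $n+2\binom n3$ cubes and, for every $i<j$, one cubic
  $x_{ij}^2\ell_1+x_{ij}x_{ji}\ell_2+x_{ji}^2\ell_3$. Here $\ell_3=0$ whenever
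  $x_{ji}$ is small. For each fixed $\epsilon\ne0$, the bounds \eqref{small} show
  that this sum has border Waring rank at most the stated number. The same then
  holds for the limit.
\end{proof}

These theorems concern limits of sums of cubes, and they do not give shorter exact
decompositions. Theorem \ref{general} exceeds the true value by one for $n=2,3$, and
for large $n$ it is weaker than the bounds that come from fast matrix
multiplication. If the approximating summands are not required to be symmetric, the
proof of Theorem \ref{exact} does not apply. The determinant still has border rank
17 in that setting \cite{chl}, so \eqref{pencil} and Theorem \ref{upper} show that
the border rank of $\sM3$ as an ordinary tensor is 16 or 17.

\end{document}
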